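# First-Order Amplification of Wasserstein Ambiguity Sets by Smooth Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study by what factor a non-linear map enlarges a small $\rho$-Wasserstein ball, for $1<\rho<\infty$. The nominal distribution has a continuous positive density. The map $f$ is $C^1$, and either its Jacobian vanishes at infinity or its inputs lie on a torus. For other Lipschitz $C^1$ maps, our upper bounds carry an additive tail term. Let $q=\rho/(\rho-1)$. For scalar outputs, the factor is exactly $\|\mathbb E[\,|\nabla f|^q\mid f\,]\|_\infty^{1/q}$. For $m$ outputs, we determine it up to constants depending only on $m$ and $\rho$. It then also involves the conditional mean expansion of $k$-dimensional volumes for $k\ge q$, with a logarithmic correction at $k=q$. If $q$ is an integer smaller than $m$, the matching upper bound uses a rank condition, without which we lose at most an iterated logarithm. Consequently, Lipschitz and quantization-based bounds can overestimate the factor by an arbitrarily large ratio, and linearization predicts it up to constants and the tail term if and only if $m<q$.

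## 1. Introduction

The distribution that drives a stochastic model is rarely known exactly, and it is commonly replaced by a Wasserstein ball around an estimate. To make predictions, one must pass this ball through a map and enclose the result in a new ball. The new radius enters every later safety margin, and any excess is compounded when the step is repeated. We therefore ask: by what factor does a non-linear map actually enlarge a small ambiguity set?

The Lipschitz constant is the standard upper bound. Figueiredo, Adams, Mohajerin Esfahani and Laurenti [1] improve on it through quantization and duality, and they point out that quantifying the true radius for non-linear maps is open. For a nominal distribution with full support, their improvement disappears as the radius tends to zero (Proposition 6.1). One might conclude that the Lipschitz constant is the true factor for small balls. Another candidate is the norm of the derivative of the pushforward operation [6, 7, 8].

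We show that neither candidate is correct in general. If several inputs produce the same output, a displacement of one can be shared with the others when the output distributions are matched. The Jacobian is thus averaged over each fibre $f^{-1}(y)$. An adversary can partly defeat this averaging by collapsing mass onto a fine lattice, a perturbation that the derivative does not detect. Under the assumptions of Section 4, these two effects account for the amplification up to constants and a tail term.

Our contributions are the following:

- **Scalar outputs:** the exact first-order radius, when the gradient vanishes at infinity or the inputs lie on a torus (Theorem 5.2).
- **Vector outputs:** upper and lower bounds that match, up to the tail term, with constants independent of the input dimension. Finitely many exponents $\rho$ require a rank condition or an extra iterated logarithm (Theorem 5.3).
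- **Limits of existing estimates:** the first-order conservatism of the bound in [1] (Proposition 6.1), and the exact range of dimensions in which linearization is reliable (Corollary 6.2).

Section 4 formulates the problem and Section 5 states the main results. Section 6 draws the consequences for existing methods, and Section 7 works out two examples. Proofs are in the Appendix.

## 2. Related Works

Aolaritei, Lanzetti, Chen and Dörfler [2] describe the image of an optimal transport ambiguity set by changing the transportation cost. Their description is exact for bijections and for surjective linear maps. Ernst, Pichler and Sprungk [3] give Lipschitz and Hölder bounds for the pushforward. The bounds of [1] keep the cost fixed and can be iterated, and their Lipschitz form has been used in motion planning [4]. These works do not identify the smallest radius, in a fixed metric, for a non-injective non-linear map. Bartl, Drapeau, Obłój and Wiesel [5] expand a worst-case expectation to first order in the radius. We use that calculation for one lower bound, but our extremal test function changes with the radius.

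The closest results concern the derivative of the pushforward for $\rho=2$. Kloeckner [6] computes it for expanding circle maps. Lessel and Schick [7] express it as a fibre average followed by a projection, and bound its norm by the Lipschitz constant. Finamore, Gomes and Rodrigues [8] prove Gâteaux differentiability for covering maps at regular invariant measures, with a remainder that is uniform on bounded subsets of finite-dimensional subspaces. An ambiguity set requires control of all perturbations at once. We obtain such control, and show that the norm of the derivative does not provide it for $\rho=2$ and $m\ge2$. The conditional mean of $DfDf^\top$ is also known as an effective diffusion coefficient in coarse-graining [9].

Our threshold has a precedent in the work of Wolansky [10]. For a fixed signed measure $\nu$ of total mass zero and an $m$-dimensional $\mu$, he finds the exponent $\min(1,1/\rho+1/m)$ for $W_\rho(\mu+\epsilon\nu,\mu)$ as $\epsilon\to0$. Here the perturbation is adversarial and mixes different scales and anisotropic Jacobians. Our estimates use established tools: the comparison of Wasserstein and negative Sobolev norms [11], smoothing before that comparison [12], and dyadic decompositions [13].

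## 3. Preliminaries

### 3.1. Notation

Fix $1<\rho<\infty$ and $q=\rho/(\rho-1)$. Vector norms are Euclidean. The ball of radius $r$ about $x$ is $B(x,r)$, and $B_r=B(0,r)$. We write $\omega_k$ for the volume of the unit ball of $\mathbb R^k$, and $\mathrm{Leb}_U$ for Lebesgue measure on $U$. The pushforward of $\nu$ by $g$ is $g\#\nu$.

A matrix has singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. The product $J_k=\sigma_1\cdots\sigma_k$ is its largest expansion factor for $k$-dimensional volume. **If $q$ is not an integer, we set $\sigma_q=J_q=0$.**

The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $\rho$ and the output dimension $m$.

### 3.2. Wasserstein distance with a background

For finite measures of equal mass, $W(\nu,\nu')^\rho$ is the least value of $\int|y-z|^\rho d\gamma$ over their couplings $\gamma$. For a further finite measure $b$, called the *background*, let
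$$W(\nu,\nu'\mid b)=W(\nu+b,\nu'+b).$$
All measures are assumed to have finite $\rho$-th moments.

The optimal cost is homogeneous and jointly convex [14, Theorem 4.8]. Hence $W(\nu,\nu'\mid b)^\rho$ is subadditive under sums and integrals of triples $(\nu,\nu',b)$. In particular, it is non-increasing in $b$. We use these facts and the triangle inequality without further comment.

**Lemma 3.1 (Removing and using a background).**

(i) For $M>0$,
$$\big((1+M)^{1/\rho}-M^{1/\rho}\big)\,W(\nu,\mu)\le W(\nu,\mu\mid M\mu).$$

(ii) If $\nu'-\nu=-\operatorname{div}F$, where $F\in L^\rho$ vanishes outside a bounded Borel set $U$, then $W(\nu,\nu'\mid\mathrm{Leb}_U)\le\|F\|_\rho$.

## 4. Problem Formulation

The input space $\mathcal X$ is $\mathbb R^d$ or a flat cubic $d$-torus. The output space $\mathcal Y$ is $\mathbb R^m$ or a flat cubic $m$-torus. We assume throughout that:

- $\mathbb P$ has a finite $\rho$-th moment and a continuous, strictly positive density $p$ on $\mathcal X$;
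- $f:\mathcal X\to\mathcal Y$ is $C^1$, with $0<L:=\sup_x\|Df(x)\|<\infty$.

Let $X\sim\mathbb P$ and $\mu=f\#\mathbb P$. The *tail slope* is $\ell=\limsup_{|x|\to\infty}\|Df(x)\|$, with $\ell=0$ when $\mathcal X$ is a torus.

The smallest ball about $\mu$ that contains the image of the ambiguity set has radius
$$R(\theta)=\sup\{W(f\#\mathbb Q,\mu):W(\mathbb Q,\mathbb P)\le\theta\}.$$

**Problem 1.** Determine, in terms of $Df$ and $\mathbb P$, the amplification factors
$$\kappa^-=\liminf_{\theta\downarrow0}\frac{R(\theta)}\theta,\qquad \kappa^+=\limsup_{\theta\downarrow0}\frac{R(\theta)}\theta .$$

**Example 1 (Dynamical systems).** For $x_{t+1}=g(x_t,w_t)$, the state at time $t$ is a function $f(x_0,w_0,\dots,w_{t-1})$. Its input dimension grows with $t$, while its output dimension is fixed. Constants that do not depend on $d$ are therefore the same for every horizon.

**Approach.** Each $\mathbb Q$ in the ball is the law of $X+V$, for a random vector with $\|V\|_\rho\le\theta$. We call an outcome of $(X,V)$ a *particle*. For the upper bounds, we divide the particles into groups and transport each group with the help of a background. Conditional moment bounds keep the total background below a multiple of $\mu$, so that Lemma 3.1(i) removes it. For the lower bounds, we use oscillating and collapsing perturbations.

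## 5. Amplification Bounds in Wasserstein Distance

For a function $\psi$ of matrices, write $\mathbb E_f[\psi]=\mathbb E[\psi(Df(X))\mid f(X)]$. For $\psi\ge0$, the almost sure bound $\mathbb E_f[\psi]\le M$ is equivalent to $f\#(\psi(Df)\,\mathbb P)\le M\mu$. Define the *linear gain*
$$\Lambda=\sup_{|e|=1}\big\|\mathbb E[\,|Df(X)^\top e|^q\mid f(X)]\big\|_\infty^{1/q}.$$

**Proposition 5.1 (Linear gain).** It holds that
$$\Lambda=\sup_{g}\frac{\|\nabla(g\circ f)\|_{L^q(\mathbb P)}}{\|\nabla g\|_{L^q(\mu)}}\le\kappa^-,$$
where $g$ ranges over the functions in $C_c^\infty(\mathcal Y)$ for which the denominator is nonzero.

For $\rho=2$, the map $\nabla g\mapsto\nabla(g\circ f)$ is the adjoint of the derivative in [7, 8], so $\Lambda$ is the norm of that derivative. If $f$ is injective, then $\Lambda=L$ and the Lipschitz bound is exact to first order.

### 5.1. Scalar outputs

**Theorem 5.2 (Scalar amplification).** If $m=1$, then $\Lambda\le\kappa^-\le\kappa^+\le\Lambda+\ell$. In particular, if $\ell=0$,
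$$R(\theta)=\theta\,\big\|\mathbb E[\,|\nabla f(X)|^q\mid f(X)]\big\|_\infty^{1/q}+o(\theta).$$

The proof is in Appendix A.3. A steep region thus matters according to its share of the probability on each level set. Its total probability is irrelevant.

### 5.2. Vector outputs

**Definition 1 (Fibre gain).** The fibre gain $\mathcal A$ is the infimum of all $K>0$ such that, almost surely,
$$\mathbb E_f[\sigma_1^q]\le K^q,\tag{F1}$$
$$\mathbb E_f[J_k]\le K^k\quad\text{for all integers }q<k\le m,\tag{F2}$$
$$\mathbb E_f[J_q\mathbf 1\{\sigma_q>tK\}]\le K^q(\log t)^{1-q}\quad\text{for all }t>1.\tag{F3}$$

These conditions weaken as $K$ increases, and they hold for $K=L$. Condition (F3) is void unless $q$ is an integer with $q\le m$.

**Theorem 5.3 (Vector amplification).** There are constants $c,C>0$, depending only on $m$ and $\rho$, with the following properties.

(i) $\kappa^-\ge c\,\mathcal A$.

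(ii) $\kappa^+\le C\mathcal A+\ell$, provided that
$$\sigma_q(Df(x))>0\ \Longrightarrow\ \operatorname{rank}Df(x)=m\qquad\text{for all }x.\tag{R}$$

(iii) Without (R), $\kappa^+\le C\mathcal A\,\big(\log\log(16L/\mathcal A)\big)^{1/q}+\ell$.

The proof is in Appendices A.4 and A.5. Condition (R) is automatic unless $q$ is an integer smaller than $m$. For $\rho=2$, it holds for every map with $m\le2$ and for every submersion. The latter case includes Example 1 with noise added to every coordinate.

**Remark 1 (Why volumes appear).** Suppose each particle may move a distance $\delta$. The particles that can reach a given output plane of codimension $k$ have mass proportional to $\delta^k\mathbb E_f[J_k]$, for a suitable orientation of the plane. The same amount of nominal mass fills a tube of radius about $\delta\,\mathbb E_f[J_k]^{1/k}$. This suggests (F2). When $k=q$, every dyadic distance from the plane contributes equally to the cost, which explains the logarithm in (F3).

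**Remark 2 (A tail term is necessary).** Let $f:\mathbb R\to\mathbb R$ be convex and $C^1$, with a unique minimum, slope $-\epsilon$ near $-\infty$ and slope $1$ near $+\infty$. Choose $p$ so that the right branch has conditional probability at most $\epsilon^q$ wherever its slope exceeds $\epsilon$. Then $\Lambda\le2\epsilon$.

Now move mass $\theta^\rho/(x+1)^\rho$ from $[-1,1]$ to a large point $x$. In any output coupling, this mass is matched with a part of $\mu$ whose $\rho$-th moment tends to zero as $x\to\infty$. Hence $R(\theta)\ge\theta$.

## 6. Consequences for Existing Propagation Schemes

We recall the bound of [1, Theorem 5.1], written with Euclidean norms. Let a quantizer $\Delta$ send each region $\mathcal R_i$ of a finite partition to a location $c_i$, and put $\theta_d=\|X-\Delta(X)\|_\rho$. Let $\alpha_i,\beta_i\ge0$ satisfy $|f(x)-f(c_i)|^\rho\le\alpha_i|x-c_i|^\rho+\beta_i$ for all $x$. Then
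$$R_\Delta(\theta):=\sup_{W(\mathbb Q,\mathbb P)\le\theta}W(f\#\mathbb Q,f\#\Delta\#\mathbb P)\le\mathcal W:=\Big(\max_i\alpha_i\,(\theta+\theta_d)^\rho+\sum_i\mathbb P(\mathcal R_i)\beta_i\Big)^{1/\rho}.$$

**Proposition 6.1 (First-order conservatism).** As $\theta\downarrow0$, we have $\mathcal W\ge(L-o(1))\theta$, uniformly over all quantizers and admissible coefficients. In contrast, as $\theta+\theta_d\downarrow0$,
$$\tfrac12(\kappa^--o(1))\,\theta\le R_\Delta(\theta)\le(\kappa^++o(1))(\theta+\theta_d).$$

The discrete approximation of [1] therefore satisfies a first-order guarantee with $\kappa^+$ in place of $L$. When $\kappa^+<L$ and $\theta_d=o(\theta)$, no tuning of $\mathcal W$ recovers this guarantee.

**Corollary 6.2 (Validity of linearization).** Fix $m$ and $\rho$. A bound $\kappa^+\le C(\Lambda+\ell)$ holds for all $d$, $f$ and $\mathbb P$ as in Section 4 if and only if $m<q$.

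## 7. Analytical Examples

### 7.1. An expanding circle map

Let $\rho=2$ and let $\mathbb P$ be uniform on the unit circle. For $0<a<1$, consider the Blaschke product $f(z)=z(z-a)/(1-az)$. It preserves $\mathbb P$ because $f(0)=0$. Its slope is $1+(1-a^2)/|z-a|^2$, with maximum $2/(1-a)$ at the fixed point $z=1$.

The two preimages of a point have slopes $s_1\ge s_2$ and conditional probabilities $1/s_1$ and $1/s_2$, which sum to one. The conditional mean squared slope is $s_1+s_2=s_1^2/(s_1-1)$, which increases for $s_1\ge2$. Theorem 5.2 gives
$$\kappa^\pm=\frac2{\sqrt{1-a^2}},\qquad\text{whereas}\qquad L=\frac2{1-a}.$$
By invariance, the $t$-th iterate has amplification at most $(\kappa^+)^t$. Its Lipschitz constant is exactly $L^t$. The Lipschitz bound is thus exponentially conservative in the horizon, even when it is applied directly to the composition.

### 7.2. A rare high-gain mode

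Let $N\ge4$. Choose a smooth $a:\mathbb R\to[1,N]$ with $|a'|\le a$, equal to $N$ on $[-1,1]$ and to $1$ outside a compact set. Let $s$ have a continuous positive density and a finite $\rho$-th moment, with
$$\Pr(a(s)=N)\ge N^{-q},\qquad \Pr(a(s)>1)\le2N^{-q}.$$
Given $s$, let $u\sim\mathcal N(0,a(s)^{-2}I_m)$. Define
$$f(u,s)=h(a(s)u),\qquad h(z)=z/\sqrt{1+|z|^2}.$$

Conditioning on $f$ is the same as conditioning on $z=a(s)u$, which is independent of $s$. Moreover, $Df=Dh(z)\,[\,aI,\ (a'/a)z\,]$. Thus $f$ is a submersion, $\ell=1$ and $\sigma_1\le\sqrt2\,a$. For $|z|\le1$ we also have $\sigma_m\ge a/3$.

Since $\mathbb E[a^k]\asymp N^{k-q}$ for $k\ge q$, Definition 1 and Theorem 5.3 give the following orders.

| Output dimension | Linear gain $\Lambda$ | True factors $\kappa^\pm$ | Lipschitz constant $L$ |
|---|---|---|---|
| $m<q$ | $1$ | $1$ | $N$ |
| $m=q$ | $1$ | $(\log N)^{1/\rho}$ | $N$ |
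| $m>q$ | $1$ | $N^{1-q/m}$ | $N$ |

For $\rho=2$ and $m=4$, linearization underestimates the radius by a factor of order $\sqrt N$. The bound of [1] overestimates it by at least the same order.

## 8. Conclusion and Future Directions

For smooth maps and positive continuous densities, and apart from a tail term, the amplification of a small Wasserstein ball is governed by the law of the Jacobian on each fibre. Three questions remain. First, we have not shown that $\kappa^-=\kappa^+$ when $m\ge2$. Second, we do not know whether the iterated logarithm is necessary when (R) fails. Third, our results are asymptotic in $\theta$. A numerical certificate would need explicit constants and an explicit range of radii.

## Appendix A. Proofs

Replacing $f$ by $f/K$, and rescaling $\mathcal Y$ if it is a torus, divides $\kappa^\pm,\Lambda,\mathcal A,L$ and $\ell$ by $K$. We use this to normalize.

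### A.1. Proof of Lemma 3.1

(i) By homogeneity and the triangle inequality,
$$(1+M)^{1/\rho}W(\nu,\mu)\le W(\nu+M\nu,\nu+M\mu)+W(\nu+M\mu,\mu+M\mu).$$
The first term on the right is at most $M^{1/\rho}W(\nu,\mu)$.

(ii) If a weakly continuous curve solves $\partial_t\nu_t+\operatorname{div}(v_t\nu_t)=0$, then $W(\nu_0,\nu_1)\le\int_0^1\|v_t\|_{L^\rho(\nu_t)}dt$ [15, Theorem 8.3.1]. Take $\nu_t=(1-t)\nu+t\nu'+\mathrm{Leb}_U$ and $v_t=h_tF$, where $h_t=d\mathrm{Leb}_U/d\nu_t\le1$. Then $\int|v_t|^\rho d\nu_t=\int_U h_t^{\rho-1}|F|^\rho dy\le\|F\|_\rho^\rho$. ∎

### A.2. Proof of Proposition 5.1

Fix $g$, and choose a bounded field $v$ with $\|v\|_{L^\rho(\mathbb P)}=1$ and $\mathbb E[\nabla(g\circ f)\cdot v]=\|\nabla(g\circ f)\|_{L^q(\mathbb P)}$. Let $\nu_\theta$ be the law of $f(X+\theta v(X))$. By dominated convergence,
$$\int g\,d(\nu_\theta-\mu)=\theta\|\nabla(g\circ f)\|_{L^q(\mathbb P)}+o(\theta).$$
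The first-order Taylor remainder of $g$ is $O(|z-y|^{\min(2,\rho)})$, and $R(\theta)\le L\theta$. Integration against an optimal coupling therefore bounds the left side by $\|\nabla g\|_{L^q(\mu)}R(\theta)+o(\theta)$. So each ratio in the statement is at most $\kappa^-$.

Conditioning on $f(X)$ shows that each ratio is also at most $\Lambda$. For the converse, let $\Lambda'$ be the supremum of the ratios. Take $g(y)=n^{-1}\zeta(y)\sin(n\,e\cdot y+s)$, with $\zeta$ smooth and supported in a small ball. Average the inequality $\|\nabla(g\circ f)\|_q^q\le\Lambda'^q\|\nabla g\|_q^q$ over $s\in[0,2\pi]$, and let $n\to\infty$. This gives
$$\mathbb E\big[|\zeta(f(X))|^q|Df(X)^\top e|^q\big]\le\Lambda'^q\,\mathbb E|\zeta(f(X))|^q .$$
Since $\zeta$ and $e$ are arbitrary, $\Lambda\le\Lambda'$. ∎

Because $\sigma_1(Df)\le\sum_{i=1}^m|Df^\top e_i|$, we also have
$$\mathbb E_f[\sigma_1^q]\le(m\Lambda)^q.\tag{1}$$

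### A.3. Proof of Theorem 5.2

We begin with two preparations that hold for every $m$.

Let $\kappa_0$ be the infimum of all $K$ with the following property. For every compact $S\subset\mathcal X$, there is $\delta>0$ such that
$$W(\operatorname{law}f(X+V),\mu)\le K\|V\|_\rho\quad\text{whenever }|V|\le\delta\mathbf 1_S(X).$$

**Lemma A.1 (Reduction to short displacements).** $\kappa^+\le\kappa_0+\ell$.

*Proof.* Fix $\epsilon>0$. Choose a closed ball $B$ outside which $\|Df\|\le\ell+\epsilon$, and let $S$ be its closed $1$-neighbourhood. On a torus, take $B=S=\mathcal X$ and use shortest displacements. Let $\delta\le1$ correspond to $S$ and $K=\kappa_0+\epsilon$.

Let $\|V\|_\rho\le\theta$. Call a particle *short* if $X\in S$ and $|V|\le\delta$. Let $\nu'$ be the output law when only the short particles move, and $\nu$ the output law when all particles move. Then $W(\nu',\mu)\le(\kappa_0+\epsilon)\theta$.

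If the segment $[X,X+V]$ misses $B$, the output moves by at most $(\ell+\epsilon)|V|$. Every other non-short particle has $|V|>\delta$, so these particles have total mass at most $(\theta/\delta)^\rho$.

For each of them, divide the part of its segment inside $B$ into $n$ equal pieces, with endpoints $x_0,\dots,x_n$. Set $\xi_i=x_i+\zeta/n\in S$, where $\zeta$ is independent and uniform on $B_1$. The step lengths of the sequence
$$f(X),\ f(\xi_0),\ \dots,\ f(\xi_n),\ f(X+V)$$
have $\rho$-norm at most
$$(\ell+\epsilon)|V|+2L/n+L\operatorname{diam}(B)\,n^{-1/q}.$$
For a large $n$, independent of $\theta$, this is at most $(\ell+2\epsilon)|V|$.

Summing the laws of consecutive pairs gives a coupling of the initial and final outputs with background $\sum_i\operatorname{law}f(\xi_i)$. The measure $\sum_i\operatorname{law}\xi_i$ has density at most $(n+1)n^d\omega_d^{-1}(\theta/\delta)^\rho$ on $S$. For small $\theta$, it is therefore at most $\epsilon\mathbb P$. It follows that
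$$W(\nu,\mu\mid\epsilon\mu)\le(\kappa_0+\ell+3\epsilon)\theta.$$
Apply Lemma 3.1(i) with $M=\epsilon$, and let $\epsilon\to0$. ∎

**Labelling.** Let $S'$ be a compact set on which $Df$ has rank $m$. Cover it by finitely many open balls $O_i$, as small as needed, such that the rank is $m$ on each doubled ball $2O_i$. Choose non-negative $\chi_i\in C_c(O_i)$ with $\sum\chi_i\le1$, and with equality on $S'$.

By the implicit function theorem, $f$ is locally a projection in $C^1$ coordinates. Hence $f\#(\chi_i\mathbb P)$ has a continuous, compactly supported density $w_i$, and $\sum w_i>0$ on $f(S')$. Give each particle starting in $S'$ the label $i$ with probability $\chi_i(X)$. Let $\pi_i$ be the sub-probability measure of the particles with label $i$. Under $\pi_i$, the output $f(X)$ has density at most $w_i$.

**Proof of the theorem.** By Proposition 5.1 and Lemma A.1, it suffices to show $\kappa_0\le\Lambda$. We take $\mathcal Y=\mathbb R$. On a circle, the same computation applies to periodic lifts, integrated over one period.

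Fix $S$ and $\epsilon>0$, and let $S'=S\cap\{|\nabla f|\ge\epsilon\}$. For small $\delta$, the particles in $S\setminus S'$ contribute at most $2\epsilon\|V\|_\rho$. We may therefore suppose that only the particles in $S'$ move.

Label them so that $|\nabla f|\le a_i\le(1+\epsilon)|\nabla f|$ on $2O_i$, for constants $a_i$. Put $Y=f(X)$ and $Z=f(X+V)$. For small $\delta$, we have $|Z-Y|\le a_i|V|$ under $\pi_i$. Let
$$K=(1+\epsilon)\Lambda,\qquad h=\max\Big(\sum w_i,\ K^{-q}\sum a_i^qw_i\Big).$$
Let $\nu_0$ and $\nu_1$ be the laws of $Y$ and $Z$ under $\sum\pi_i$. Then $\nu_0\le h\,dy\le\mu$. Leaving $\mu-h\,dy$ in place, it suffices to transport $h\,dy$ to $h\,dy-\nu_0+\nu_1$.

These two measures have distribution functions $H$ and $H-F$, where
$$F=\sum F_i,\qquad F_i(y)=\pi_i(Y\le y<Z)-\pi_i(Z\le y<Y).$$
Let $\underline h(y)$ be the minimum of $h$, and $\bar w_i(y)$ the maximum of $w_i$, on $[y-L\delta,y+L\delta]$. The function $F$ vanishes outside the $L\delta$-neighbourhood of $f(S')$. On that neighbourhood, for small $\delta$, uniform continuity gives
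$$0<\sum a_i^q\bar w_i\le(1+\epsilon)^qK^q\underline h.\tag{2}$$

Let $I_y$ be the open interval between $H(y)$ and $H(y)-F(y)$. Since $\nu_0\le h\,dy$, it lies in $[H(y-L\delta),H(y+L\delta)]$. Hence $|y-H^{-1}(u)|\le|H(y)-u|/\underline h(y)$ for $u\in I_y$. By Fubini's theorem, the monotone coupling has cost
$$\int\!\!\int_{I_y}\rho\,|y-H^{-1}(u)|^{\rho-1}du\,dy\le\int|F|^\rho\,\underline h^{1-\rho}dy.\tag{3}$$

Next, fix $y$ and let $M=\pi_i(Y\le y<Z)$. The starting points of these particles have density at most $\bar w_i(y)$, so
$$\int_{\{Y\le y<Z\}}\rho(y-Y)^{\rho-1}d\pi_i\ge\int_0^{M/\bar w_i(y)}\rho t^{\rho-1}\bar w_i(y)\,dt=M^\rho\bar w_i(y)^{1-\rho}.$$
The same holds for particles that cross $y$ leftwards. Integrating over $y$ gives
$$\int|F_i|^\rho\bar w_i^{1-\rho}dy\le\int|Z-Y|^\rho d\pi_i\le a_i^\rho\int|V|^\rho d\pi_i,\tag{4}$$
where the integrand is zero if $\bar w_i=0$. Finally, Hölder's inequality gives
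$$|F|^\rho\le\Big(\sum a_i^q\bar w_i\Big)^{\rho-1}\sum a_i^{-\rho}|F_i|^\rho\bar w_i^{1-\rho}.$$
Together with (2)–(4), this bounds the cost by $((1+\epsilon)K\|V\|_\rho)^\rho$. Let $\epsilon\to0$. ∎

### A.4. Proof of Theorem 5.3(i)

For a bounded function $g$, write $g^*(w)=\sup_z\{g(z)-|z-w|^\rho\}$.

**Lemma A.2 (Collapse onto a lattice).** Suppose $\kappa^-<1$. Let $\Pi$ select $k$ output coordinates, and put $A=\Pi Df(X)$. Let $g:\mathbb R^k\to[0,2]$ be continuous, with $g(0)=2$ and $g=0$ outside $B_\tau$. Then, almost surely,
$$\mathbb E[J_k(A)\mathbf 1\{\sigma_k(A)>2\tau\}\mid f(X)]\le\frac2{\omega_k}\int_{\mathbb R^k}(g^*-g).$$

*Proof.* Fix a small open ball $B\subset\mathcal Y$ with $\mu(\partial B)=0$, and use Euclidean coordinates near it. Let $T>2(L+\tau+2)$, and let $\bar g$ be the $T\mathbb Z^k$-periodic extension of $g$. For $\delta>0$, averaging over shifts provides $a=a(\delta)\in[0,T]^k$ such that
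$$\int_B(\bar g^*-\bar g)(\Pi y/\delta+a)\,d\mu(y)\le\mu(B)T^{-k}\int(g^*-g)=:P_B.$$
Put $G(y)=\delta^\rho\mathbf 1_B(y)\,\bar g(\Pi y/\delta+a)$. Since $0\le G\le2\delta^\rho$, only points within $2\delta$ of $y$ matter in $G^*(y)$. The $2\delta$-neighbourhood of $\partial B$ has $\mu$-measure $o(1)$. Hence
$$\int(G^*-G)\,d\mu\le\delta^\rho(P_B+o(1)).\tag{5}$$

Let $w\in[-T/2,T/2)^k$ be the residue of $\Pi f(X)/\delta+a$, and let $A^+$ be the pseudoinverse of $A$. Define
$$\mathcal E=\{f(X)\in B,\ \sigma_k(A)>2\tau\},\qquad \mathcal E_\delta=\mathcal E\cap\{|w|>\tau,\ |A^+w|\le1\},$$
and $V=-\delta A^+w\,\mathbf 1_{\mathcal E_\delta}$.

On $\mathcal E$, the map $\Pi f$ is a submersion, so it preserves absolute continuity of measures. By the Riemann–Lebesgue lemma, the law of $(X,w)$ on $\mathcal E$ converges weakly to $\mathbb P|_{\mathcal E}$ times the uniform law, whatever the shifts are. The ellipsoid $\{|A^+w|\le1\}$ has volume $\omega_kJ_k(A)$ and lies between $B_{2\tau}$ and $\overline{B_L}$. Therefore
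$$\mathbb P(\mathcal E_\delta)\to M:=\omega_kT^{-k}\,\mathbb E[(J_k(A)-\tau^k)\mathbf 1_{\mathcal E}]\ge\tfrac12\omega_kT^{-k}\,\mathbb E[J_k(A)\mathbf 1_{\mathcal E}].$$

We claim that $M\le P_B$, and may assume $M>0$. On $\mathcal E_\delta$, we have $G(f(X))=0$ and $AV/\delta=-w$. Let $\nu$ be the law of $f(X+V)$. Differentiability of $f$ and dominated convergence give
$$\int G\,d(\nu-\mu)=\delta^\rho(2M+o(1)).\tag{6}$$

Choose $\lambda\in(0,1)$ and $\theta_n\downarrow0$ with $R(\theta_n)\le\lambda\theta_n$, and take $\delta=\lambda\theta_nM^{-1/\rho}$. For large $n$, we have $\|V\|_\rho\le\theta_n$, and so $W(\nu,\mu)^\rho\le\delta^\rho M$. Integrate $G(z)\le G^*(y)+|z-y|^\rho$ against an optimal coupling of $\mu$ and $\nu$. With (5) and (6), this gives $2M\le M+P_B$, proving the claim.

The lemma follows by differentiating with respect to $\mu$ along the balls $B$. ∎

**Proof of (i).** By scaling, it suffices to show that $\kappa^-<1$ implies $\mathcal A\le C$. Condition (F1) follows from (1) and Proposition 5.1.

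Let $\gamma=2^{-m/2}$. By the Cauchy–Binet formula, at each point some $\Pi$ satisfies $J_k(\Pi Df)\ge\gamma J_k(Df)$. Projection does not increase any singular value, so this $\Pi$ also satisfies $\sigma_k(\Pi Df)\ge\gamma\sigma_k(Df)$. Summing Lemma A.2 over $\Pi$ gives
$$\mathbb E_f[J_k\mathbf 1\{\sigma_k>2\tau/\gamma\}]\le C\int(g^*-g).\tag{7}$$
For every admissible $g$, the integral is at most $2\omega_k(\tau+2)^k$. Letting $\tau\to0$ gives $\mathbb E_f[J_k]\le C$ for all $k\le m$, and hence (F2).

For (F3), suppose $k=q\le m$. Let $\lambda=\log(\tau/4)\ge1$ and
$$g(w)=2\min\{1,\ \lambda^{-1}\log_+(\tau/|w|)\}.$$
Only $z\in B(w,2)$ matter in $g^*(w)$. The Lipschitz constant of $g$ on that ball is at most $4/(\lambda|w|)$, and it is zero unless $2<|w|<\tau+2$. Since $\sup_{r\ge0}(br-r^\rho)\le b^q$,
$$\int(g^*-g)\le(4/\lambda)^q\int_{2<|w|<\tau+2}|w|^{-q}dw\le C\lambda^{1-q}.$$
By (7), $\mathbb E_f[J_q\mathbf 1\{\sigma_q>t\}]\le C(\log t)^{1-q}$ for $t\ge8e/\gamma$. For smaller $t>1$, this follows from $\mathbb E_f[J_q]\le C$. Thus (F3) holds for a sufficiently large constant $K$. ∎

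### A.5. Proof of Theorem 5.3(ii) and (iii)

For matrices with at most $m$ rows and for $t\ge1$, define
$$\psi_t=1+\sigma_1^q+\sum_{k=1}^mJ_k+(\log t)^{q-1}J_q\mathbf 1\{\sigma_q>t\},\qquad \psi_*=\sup_{t\ge1}\psi_t.$$
For a finitely supported measure $\eta$ on matrices, let $[\eta]=\sup_{t\ge1}\int\psi_t\,d\eta$. We will use the implication
$$\sigma_i(A')\le\sigma_i(A)+2\ \text{ for all }i\quad\Longrightarrow\quad\psi_t(A')\le C\psi_{\sqrt t}(A).\tag{8}$$
Indeed, expanding the products gives $\psi_1(A')\le C\psi_1(A)$, which settles $t\le4$. If $\sigma_q(A')>t>4$, then $\sigma_q(A)>\sqrt t$ and $J_q(A')\le2^qJ_q(A)$.

The main estimate treats a mixture of linear maps.

**Proposition A.3 (Mixtures of linear maps).** Let $n\le m$, and let $\eta$ be a finitely supported measure on $n\times d'$ matrices. On a finite measure space with measure $\pi$, let $(Y,A,V)$ satisfy
$$(Y,A)\#\pi\le\mathrm{Leb}_{\mathbb R^n}\otimes\eta,\qquad |V|\le\delta.$$
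Let $U$ be a bounded Borel set containing all the balls $B(Y,8(1+\|A\|)\delta)$. Then, with $Z=Y+AV$,
$$W(Y\#\pi,Z\#\pi\mid[\eta]\,\mathrm{Leb}_U)\le C\|V\|_{L^\rho(\pi)}.$$

*Proof.* Multiplying $\pi$ and $\eta$ by a common factor, assume $[\eta]=1$. Discard the particles with $V=0$. Let $s\in2^{\mathbb Z}$ satisfy $|V|\le s<2|V|$. For a set $G$ of matrices, put $e(G)=\int_{\{A\in G\}}s^\rho d\pi$, and let $e=\int s^\rho d\pi$. Let $n_k(A)$ be the least integer $j\ge0$ with $2^j\ge\sigma_k(A)$, and put $\bar s=2^{n_1}s$.

For any kernel $h$, write $h_r=r^{-n}h(\cdot/r)$. Fix a smooth radial probability density $\varphi$ supported in $B_{1/2}$, and let $\Phi=\varphi*\varphi$. Define
$$\nu_{\rm fine}=\int\Phi_s(\cdot-Z)\,d\pi,\qquad\nu_{\rm coarse}=\int\Phi_{\bar s}(\cdot-Z)\,d\pi.$$
Clearly $W(Z\#\pi,\nu_{\rm fine})^\rho\le e$. By Lemma 3.1(ii), it suffices to write $\nu_{\rm fine}-Y\#\pi$ as the divergence of a field in $U$ with $L^\rho$ norm at most $Ce^{1/\rho}$. In the construction below, each particle contributes only within distance $2\bar s$ of $Y$, and hence within $U$.

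*Step 1: the coarse scale.* Let $u=AV+\bar s\zeta$, where $\zeta$ is independent with density $\Phi$. Define a vector measure $F^0$ by
$$\int\xi\cdot dF^0=\int\mathbb E_\zeta\int_0^1\xi(Y+tu)\cdot u\,dt\,d\pi.$$
Then $\nu_{\rm coarse}-Y\#\pi=-\operatorname{div}F^0$. For each particle, $u$ has density at most $C\bar s^{-n}$ and satisfies $|u|\le2\bar s$. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, which is bounded on $L^q$. Hölder's inequality gives
$$\Big|\int\xi\cdot dF^0\Big|\le C\int s\,2^{n_1}\mathcal M\xi(Y)\,d\pi\le Ce^{1/\rho}\Big(\int2^{qn_1}d\eta\Big)^{1/q}\|\mathcal M\xi\|_q\le Ce^{1/\rho}\|\xi\|_q.$$
Thus $\|F^0\|_\rho\le Ce^{1/\rho}$.

*Step 2: the intermediate scales.* Let $\Theta=\varphi_1+\varphi_2$ and $\Psi(y)=-\int_1^2y\,\varphi_t(y)\,dt/t$. Both are smooth and supported in $B_1$, and $\Psi$ is odd. We have $\varphi_1-\varphi_2=-\operatorname{div}\Psi$, so
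$$\Phi_r-\Phi_{2r}=-\operatorname{div}(r\Psi_r*\Theta_r).$$
For $j\ge0$, $r\in2^{\mathbb Z}$ and a set $G$ of matrices, put
$$u_r^{j,G}=\int_{\{A\in G,\ 2^js=r\}}\Theta_r(\cdot-Z)\,d\pi,\qquad F^{j,G}=\sum_rr\,\Psi_r*u_r^{j,G}.$$
The sets $G_{jk}=\{n_{k+1}\le j<n_k\}$, for $1\le k\le n$, partition $\{j<n_1\}$. Telescoping gives
$$\nu_{\rm fine}-\nu_{\rm coarse}=-\operatorname{div}\sum_{k=1}^n\sum_{j\ge0}F^{j,G_{jk}}.$$

Let $G\subset G_{jk}$. A particle contributes to $u_r^{j,G}(y)$ only if $Y\in y+B_r+A\overline{B_s}$. This set has volume at most
$$(2r)^n\prod_{i=1}^n(1+2^{-j}\sigma_i)\le(4r)^n2^{-jk}J_k.$$
Consequently,
$$\|u_r^{j,G}\|_\infty\le C2^{-jk}\int_GJ_k\,d\eta,\qquad\sum_rr^\rho\|u_r^{j,G}\|_1=2^{j\rho+1}e(G).\tag{9}$$

If $0\le b_r\le H$ for all dyadic $r$, then $\sum rb_r\le3H^{1/q}(\sum r^\rho b_r)^{1/\rho}$. To see this, split the sum at $r^\rho=H^{-1}\sum r^\rho b_r$. Apply this pointwise to $b_r=|\Psi_r|*u_r^{j,G}$ and use (9). We obtain
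$$\|F^{j,G}\|_\rho\le C\Big(2^{j(q-k)}\int_GJ_k\,d\eta\Big)^{1/q}e(G)^{1/\rho}.\tag{10}$$
It remains to sum over $j$ for each fixed $k$.

*Step 3: the case $k\ne q$.* If $k>q$, then (10) is a geometric series in $j$, because $\int J_k\,d\eta\le1$.

If $k<q$, split $G_{jk}$ according to the value $i=n_1>j$, and use $J_k\le2^{ik}$. Summing (10) over $j<i$ gives at most
$$C\big(2^{iq}\eta\{n_1=i\}\big)^{1/q}\,e(\{n_1=i\})^{1/\rho}.$$
By Hölder's inequality, the sum over $i$ is at most $Ce^{1/\rho}$.

*Step 4: the case $k=q$.* Here $q\ge2$, so $\rho\le2$. For arbitrary functions $h^{(r)}$,
$$\Big\|\sum_r\Psi_r*h^{(r)}\Big\|_\rho^\rho\le C\sum_r\|h^{(r)}\|_\rho^\rho.\tag{11}$$
For exponent $1$, this is Young's inequality. For exponent $2$, it follows from Plancherel's theorem, since $\hat\Psi(0)=0$ implies $\sup_\xi\sum_r|\hat\Psi(r\xi)|^2<\infty$. The Riesz–Thorin theorem gives the intermediate exponents.

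Let $H_i=\{2^i\le n_q<2^{i+1}\}$ for $i\ge0$. On $H_i$, we have $\sigma_q>2^{2^i-1}$. Hence $[\eta]=1$ implies
$$\int_{H_i}J_q\,d\eta\le C2^{-i(q-1)}.$$
Let $i(j)=\lfloor\log_2(j+1)\rfloor$. The sets $H_{i(j)+l}$, for $l\ge0$, cover $G_{jq}$. Fix $l$, and abbreviate $u_{r,j}=u_r^{j,G}$ for $G=G_{jq}\cap H_{i(j)+l}$. By (9),
$$u_{r,j}\le a_j:=C\,2^{-jq}\,2^{-(i(j)+l)(q-1)},\qquad a_{j+1}\le a_j/4.$$
Telescoping the $\rho$-th powers of the tail sums gives
$$\Big(\sum_ju_{r,j}\Big)^\rho\le\rho\sum_ju_{r,j}\Big(\sum_{j'\ge j}u_{r,j'}\Big)^{\rho-1}\le C\sum_j2^{-j\rho-i(j)-l}\,u_{r,j}.$$
Here we used $q(\rho-1)=\rho$ and $(q-1)(\rho-1)=1$. Now (11) and (9) yield
$$\Big\|\sum_jF^{j,\,G_{jq}\cap H_{i(j)+l}}\Big\|_\rho^\rho\le C\sum_j2^{-i(j)-l}e(H_{i(j)+l})\le C2^{-l}e,$$
because exactly $2^i$ indices $j$ have $i(j)=i$. Take $\rho$-th roots and sum over $l$. ∎

**Proof of (ii) and (iii).** We first show that $\kappa_0\le C$ in each of two situations:

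- (a) condition (R) holds, and $\mathbb E_f[\psi_t]\le m+3$ for all $t\ge1$;
- (b) $\mathbb E_f[\psi_*]\le m+3$.

Fix a compact set $S$. In situation (a), let $S'=S\cap\{\sigma_q\ge1\}$. In situation (b), let $S'=\varnothing$. We treat the particles in $S'$ and in $S\setminus S'$ separately. For each group, we transport the initial outputs to the final outputs with background at most $C\mu$ and cost at most $C\|V\|_\rho^\rho$. Lemma 3.1(i) then gives $\kappa_0\le C$.

*Particles in $S'$.* By (R), we may label them as in Appendix A.3, with matrices $A_i$ such that $\|Df-A_i\|\le1$ on $2O_i$. For small $\delta$, replacing $f(X+V)$ by $f(X)+A_iV$ makes an error of at most $|V|$.

Put $\eta_y=\sum_iw_i(y)\delta_{A_i}$. The function $y\mapsto[\eta_y]$ is continuous, and it is positive on $f(S')$. For each $t$, (8) and (a) give
$$\sum_iw_i(y)\psi_t(A_i)\,dy\le C\,f\#(\psi_{\sqrt t}(Df)\,\mathbb P)\le C\mu.$$
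By right-continuity in $t$, the supremum can be taken over rational $t$. Hence $[\eta_y]\,dy\le C\mu$.

Partition $\mathcal Y$ into equal small cubes. For each cube $D$ that meets $f(S')$, let $\eta_D=\sum_i(\sup_Dw_i)\delta_{A_i}$. If the cubes are small enough, then $[\eta_D]\le2\inf_{y\in3D}[\eta_y]$. For small $\delta$, Proposition A.3 applies to the particles with $f(X)\in D$, with $\eta=\eta_D$ and $U=3D$. The backgrounds sum to at most $2\cdot3^m[\eta_y]\,dy\le C\mu$.

*Particles in $S\setminus S'$.* Their output law may be singular, so we work in the input space. Choose $r>0$ so small that the following holds for every $x_0$ within distance $r$ of $S\setminus S'$. On $B(x_0,2r)$, the density $p$ varies by a factor of at most $2$, and $Df$ varies by at most $1$ in norm. Let $O$ be the union of these balls. In situation (a), we have $\sigma_q\le2$ on $O$, so $\psi_*\le2\psi_1$ there. In both situations, therefore,
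$$f\#(\mathbf 1_O\,\psi_*(Df)\,\mathbb P)\le C\mu.\tag{12}$$

Write the measure $\pi$ of this group as $\int\pi_{x_0}\,dx_0$, where $\pi_{x_0}=|B_r|^{-1}\mathbf 1\{X\in B(x_0,r)\}\,\pi$. Fix $x_0$. Under $\pi_{x_0}$, the input $X$ has density at most $\bar p=2p(x_0)/|B_r|$.

Choose a subspace $E$ of dimension $\min(d,m)$ that contains the row space of $Df(x_0)$. Write $x=x'+x''\in E\oplus E^\perp$, and let $A$ be the restriction to $E$ of
$$\big(I+Df(x_0)^\top Df(x_0)\big)^{1/2}.$$
Since $Df(x_0)V''=0$, replacing $V$ by $V'$ changes the final output by at most $|V|$.

Disintegrate $\pi_{x_0}$ with respect to $dx''$. On each slice, apply Proposition A.3 to $(AX',A,V')$ with $\eta=(\bar p/\det A)\,\delta_A$. For $U$, take the image under $A$ of the slice of $B(x_0,r')$, where $r'=(1+1/d)r$. Since $A\succeq I$, this choice is admissible once $8(2+L)\delta\le r/d$.

The map $y\mapsto f(A^{-1}y+x'')$ is $2$-Lipschitz on the convex set $U$, because
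$$|Df(x)v|\le|Df(x_0)v|+|v|\le2|Av|\qquad\text{for }v\in E.$$
Push the resulting coupling forward by this map, and integrate over $x''$. The cost is at most $C\int|V|^\rho d\pi_{x_0}$. By (8), the background is
$$f\#\big(\bar p\,\psi_*(A)\,\mathrm{Leb}_{B(x_0,r')}\big)\le\frac C{|B_r|}\,f\#\big(\mathbf 1_{B(x_0,r')}\psi_*(Df)\,\mathbb P\big).$$
Finally, integrate over $x_0$. Since $|B_{r'}|/|B_r|=(1+1/d)^d<3$, inequality (12) bounds the total background by $C\mu$. The constant does not depend on $d$. This proves $\kappa_0\le C$ in both situations.

*Conclusion.* Rescale so that $\mathcal A=1/2$. Then (F1)–(F3) hold with $K=1$. Jensen's inequality and (F1) also give $\mathbb E_f[J_k]\le1$ for $k\le q$. Thus $\mathbb E_f[\psi_t]\le m+3$ for all $t$. Under (R), situation (a) and Lemma A.1 prove (ii).

For (iii), we may assume that $q$ is an integer, since (R) holds otherwise. By (F3),
$$\mathbb E_f[J_q(\log_+\sigma_q)^{q-1}]=\int_0^{\log_+L}(q-1)u^{q-2}\,\mathbb E_f[J_q\mathbf 1\{\log\sigma_q>u\}]\,du\le1+(q-1)\log_+\log_+L.$$
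Dividing $f$ further by the $q$-th root of the right side puts us in situation (b). Undoing both rescalings and applying Lemma A.1 proves (iii). ∎

### A.6. Proof of Proposition 6.1

Let $v$ be a bounded field with $\|v\|_{L^\rho(\mathbb P)}=1$. The condition on $(\alpha_i,\beta_i)$ and Minkowski's inequality give $\|f(X\pm\theta v(X))-f(\Delta(X))\|_\rho\le\mathcal W$. Hence
$$2\mathcal W\ge\|f(X+\theta v(X))-f(X-\theta v(X))\|_\rho=2\theta\|Df\,v\|_{L^\rho(\mathbb P)}+o(\theta).$$
The remainder does not depend on the quantizer or the coefficients. Since $Df$ is continuous and $p>0$, the supremum of $\|Df\,v\|_{L^\rho(\mathbb P)}$ over such $v$ is $L$. This proves the first claim.

The triangle inequality gives $\tfrac12R(\theta)\le R_\Delta(\theta)\le R(\theta)+R(\theta_d)$, which proves the second. ∎

### A.7. Proof of Corollary 6.2

If $m<q$, then (F2), (F3) and (R) are void. By (1), $\mathcal A\le m\Lambda$, and Theorem 5.3(ii) gives the bound. If $m\ge q$, the family in Section 7.2 has $\Lambda+\ell\le C$, while $\kappa^-\to\infty$ as $N\to\infty$. ∎
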